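\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rseq}{\mathsf{Seq}}
\newcommand{\Rsim}{\mathsf{Sim}}

\title{Rising Rested MAB with Linear Drift and Many Users:\\ Regret as a Function of the Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a rising rested multi-armed bandit (MAB) with linear drift that serves $m$ users for $T$ steps each. Observations are pooled, but the reward a user gets from an arm grows only with that user's own pulls.
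For any fixed number of arms $K$, we determine the minimax regret for \emph{every} vector of arrival times, up to logarithmic factors.
For natural arrival patterns the dependence on $K$ is tight as well. When $K\le m\le KT^2$, and apart from an additive $KT^{4/5}$, the regret is $K^{1/5}(mT)^{4/5}$ if the users arrive together, $K^{1/3}(mT)^{2/3}$ if they arrive at a steady rate during $T$ rounds, and $\sqrt{KmT}$ if they arrive in doubling waves during the same $T$ rounds.
For fixed $K$, not knowing the arrival times in advance costs a factor of $\tilde\Theta(T^{3/25})$ in the worst case.
\end{abstract}

\section{Introduction}
In a rising rested MAB an arm improves each time it is pulled, as a skill improves with practice. Amichay and Mansour \cite{AM} studied the case in which the expected reward is linear in the number of pulls. They proved that the minimax regret with $K$ arms and horizon $T$ is $\tilde\Theta(K^{3/5}T^{4/5})$.

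A system that chooses a teaching method for students, or a tool for workers, faces this problem once for each user. What it learns from one user applies to the others. Practice, however, is personal: each new user starts at the bottom of every line. We ask how much the users gain by pooling their observations, and how the answer depends on when they arrive.

For stationary arms the arrival times hardly matter. Serving $m$ users at once only delays the feedback by at most $m$ pulls, and the regret is $\tilde O(\sqrt{KmT}+m)$ in any case (see \cite{LSKM}). Linear drift is different because of two effects, both visible in the lower bound of \cite{AM}. First, $n$ pulls by one user carry information of order $n^3$ about a slope, whereas one pull by each of $n$ users carries none. Second, a user who changes arms after $x$ steps can lose order $x$, even when the two arms are identical. So information is produced mainly by old users and is useful mainly to young ones. The regret should therefore depend on the whole age profile of the population, and we compute this dependence.

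We measure policy regret: the benchmark gives every user the best possible sequence of arms.

\subsection{Our results}
Let $\Re^*(a)$ be the minimax total regret when the arrival times are $a=(a_1,\dots,a_m)$. Treating each user separately with \cite{AM} gives $\tilde O(mK^{3/5}T^{4/5})$. We prove the following.
\begin{itemize}
\item We define an explicit quantity $F_k(a)$ and give an algorithm, R-ed-SL (Rested Stay and Lock), with regret $\tilde O(F_K(a))$ (Theorem~\ref{thm:upper}).

\item We prove the lower bounds $\Omega(K^{-5/2}F_K(a))$ and $\Omega(F_{\lfloor K/2\rfloor+1}(a))$ (Theorem~\ref{thm:lower}). Hence $\Re^*(a)=\tilde\Theta(F_K(a))$ for fixed $K$ and every $a$. For growing $K$, the bounds match up to a factor of two in the number of arms.

\item If the first $K$ users arrive together, the bounds match for all $K$, and the algorithm needs no advance knowledge of the arrivals (Corollary~\ref{cor:together}).

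\item We derive closed-form rates, tight in all parameters, for every steady arrival rate and for the best rollout that admits all users by a given deadline (Theorem~\ref{thm:rates}). For $m\le K$ the arrival times do not affect the rate. For $K\le m\le KT^2$ some special cases are:
\begin{center}
\begin{tabular}{ll}
\toprule
Arrivals & Minimax regret, up to logarithms\\
\midrule
all at once (the worst case) & $K^{1/5}(mT)^{4/5}$\\
at a steady rate during $T$ rounds & $KT^{4/5}+K^{1/3}(mT)^{2/3}$\\
in doubling waves during $T$ rounds & $KT^{4/5}+\sqrt{KmT}$\\
one after another (the best case) & $KT^{4/5}+\sqrt{KmT}$\\
\bottomrule
\end{tabular}
\end{center}

\item For fixed $K$, the best ratio to $\Re^*(a)$ that can be guaranteed without knowing $a$ in advance is $\tilde\Theta(T^{3/25})$ (Theorem~\ref{thm:unknown}).
\end{itemize}

\subsection{Related Works}
\paragraph{Rising rested MAB} Heidari et al.\ \cite{HKR} showed that a single arm is optimal for non-decreasing rewards. Stochastic concave rewards are studied in \cite{MTPR,FMT}, and a parametric family in \cite{CPG}. The closest work is \cite{AM}, which is the case $m=1$ of our model. From it we take the idea of eliminating arms by their extrapolated total reward, and the hard instance made of nearly identical lines. All these works have one pull counter per arm. To our knowledge, pooling over users with separate counters has not been analyzed for rising rewards.

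\paragraph{Cooperative MAB} Sharing observations among agents has been studied under similar rewards \cite{WZSRC} and for changing populations \cite{Xu}. Blanchard and Goyal \cite{BG} characterize a collaborative minimax regret for grouped bandits up to logarithms, a result similar in form to ours. Their lower bound, like ours, uses a pair of opposite perturbations. These works do not concern rewards that rise with an agent's own pulls. For concurrent reinforcement learning, Dimakopoulou and Van Roy \cite{DV} argue that agents must adapt to new data, commit to their exploration, and diversify it, and they support this by simulations. Our algorithm follows these three principles.

\paragraph{Staged experiments} User learning in online experiments is documented in \cite{HOT}, and staggered rollouts are optimized for estimation accuracy in \cite{XABI}. Geometrically growing stages are standard in batched bandits \cite{PRCS}. The recent work \cite{LAC} compares simultaneous and staggered commitment in related bandits, each of which must choose an irreversible shortlist of arms. Our model imposes no commitment: the cost of switching comes from the drift.

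\section{Problem Setting and Preliminaries}

\paragraph{Linear drift with many users}
There are $K\ge2$ arms, $m\ge1$ users and a horizon $T\ge2$. Arm $i$ has an unknown line $\mu_i(j)=b_i+L_ij$, where $L_i\ge0$ and $\mu_i(j)\in[0,1]$ for $j\in[T]=\{1,\dots,T\}$. The $j$-th pull of arm $i$ \emph{by user $u$} yields the reward $r_{u,i}(j)$. These rewards are independent and $1$-sub-Gaussian, and $\E\, r_{u,i}(j)=\mu_i(j)$.

The arrival times are integers $0\le a_1\le\dots\le a_m$. User $u$ is present in rounds $a_u+1,\dots,a_u+T$. In each round the learner chooses an arm for every present user, based on all rewards of earlier rounds. The \emph{age} of $u$ after round $t$ is $N_u(t)=\min\{T,(t-a_u)_+\}$, so $N_1(t)\ge\dots\ge N_m(t)$. Let $N_{u,i}(t)$ count the pulls of $i$ by $u$ up to round $t$. We write $t=\infty$ for the end of the process, with $\infty-1=\infty$ and $\min\emptyset=\infty$, and we abbreviate $N_{u,i}=N_{u,i}(\infty)$.

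\paragraph{Policies and regret}
Let $s_i=\sum_{j\le T}\mu_i(j)$, $s^*=\max_is_i$ and $\Delta_i=s^*-s_i$. The regret of user $u$ and the total regret are
\[
R_u=s^*-\sum_{i}\sum_{j\le N_{u,i}}\mu_i(j),\qquad \Re=\E\sum_uR_u .
\]
The minimax regret $\Re^*(a)$ is the infimum, over randomized algorithms that know $K,T$ and $a$, of the supremum of $\Re$ over instances. The next lemma, proved in Appendix~\ref{app:basic}, shows in particular that $R_u\ge0$. Thus $ms^*$ is the value of the optimal policy, as in \cite{HKR,AM}.

\begin{lemma}\label{lem:user}
For every user $u$ and arm $i$ we have $0\le R_u\le\Delta_i+T-N_{u,i}$. If all slopes are at least $1/(4T)$, then:
\begin{enumerate}
\item[(a)] $R_u\ge\frac18(T-\max_iN_{u,i})$.
\item[(b)] If $u$ makes $z$ pulls of arms with $\Delta_i\ge\Delta$, then $R_u\ge\frac18\min\{z,\Delta\}$.
\end{enumerate}
\end{lemma}

\paragraph{The complexity of an arrival vector}
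A run of $n$ pulls by one user determines $s_i$ up to an error of order
\[
\theta_n=T^2/n^{3/2}.
\]
We call $n$ the \emph{depth}, and consider real $n\ge T^{2/3}$, so that $\theta_n\le T$. Suppose that a gap of $\theta_n$ is discovered at time $t$. A user on the wrong arm can switch and lose about its age, or stay and lose the gap. So the amount at stake is
\[
\Lambda_n(t)=\sum_u\min\{N_u(t),\theta_n\}.
\]
There are two ways to explore $k$ arms to depth $n$. We can deal the arms to the users cyclically and wait, in which case nobody switches and the cubes of the ages add up. Alternatively, we can make old users try several arms, at a cost of about $kn$. With $X_u(t)=(N_u(t)-1)_+$, the corresponding completion times are
\[
f_k(n)=\min\Big\{t:\sum_{1\le j\le m/k}X_{jk}(t)^3\ge n^3\Big\},\qquad
g_k(n)=\min\Big\{t:\sum_u\big\lfloor X_u(t)/n\big\rfloor\ge k\Big\}.
\]
The first sum runs over the users $k,2k,3k,\dots$

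\begin{definition}
The complexity of the arrival vector $a$ for $k$ arms is
\[
F_k(a)=\sup_{n\ge T^{2/3}}\ \min\big\{\Lambda_n(f_k(n)),\ \ kn+\Lambda_n(g_k(n))\big\}.
\]
\end{definition}

Ages are non-increasing in $u$, and $x\le 2n\lfloor x/n\rfloor$ for $x\ge n$. Therefore
\begin{align}
t\le f_k(n)&\quad\Longrightarrow\quad\sum_{u\ge k}X_u(t-1)^3\le kn^3,\label{eq:f}\\
t\le g_k(n)&\quad\Longrightarrow\quad\sum_{u:\,X_u(t-1)\ge n}X_u(t-1)\le2kn.\label{eq:g}
\end{align}

\paragraph{Notations}
The letter $c$ denotes a positive universal constant, which may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(KmT)$. A subscript $K$, as in $O_K$, allows the constant to depend on $K$. We set $\lambda=\ln(2Km^2T^2)$.

\section{Algorithm for Linear Drift with Many Users}\label{sec:alg}
R-ed-SL is an arm elimination algorithm \cite{EMM} in which users do not alternate among the surviving arms. Each user stays on one arm until that arm is eliminated. Once its age reaches the current confidence width, the user is locked to its arm. The algorithm also performs a fixed list of probes, in which a user is sent to another arm to collect information.

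In detail, the \emph{home arm} of $u$ is the arm $h(u)\in[K]$ with $h(u)\equiv u\pmod K$. A \emph{plan} is a deterministic array $P(u,j)\in[K]$, for $u\in[m]$ and $j\in[T]$. Step $j$ of user $u$ is a \emph{probe} if $P(u,j)\ne h(u)$, and $|P|$ denotes the number of probes. The planned counts and the planned information are
\[
q_{u,i}(t)=\big|\{j\le N_u(t):P(u,j)=i\}\big|,\qquad V_i(t)=\sum_{u:\,q_{u,i}(t)\ge2}q_{u,i}(t)^3 .
\]
For $q\ge2$, the least squares estimate of $s_i$ from the first $q$ pulls of $i$ by $u$ is
\[
\hat s_{u,i}^{\,q}=T\sum_{j=1}^q\gamma_j\,r_{u,i}(j),\qquad \gamma_j=\frac1q+\frac{6(T-q)\big(j-\frac{q+1}2\big)}{q^3-q}.
\]
We pool these estimates with cubic weights:
\[
\hat s_i(t)=\frac1{V_i(t)}\sum_{u:\,q_{u,i}(t)\ge2}q_{u,i}(t)^3\,\hat s_{u,i}^{\,q_{u,i}(t)},\qquad
w_i(t)=3T^2\sqrt{\frac{\lambda}{V_i(t)}} .
\]
If $V_i(t)=0$ we set $\hat s_i(t)=0$ and $w_i(t)=\infty$. The overall width
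\[
W(t)=\min\{T,\ 4\max_{i\in[K]}w_i(t)\}
\]
is deterministic and non-increasing. Given the plan, it depends only on the users who have appeared by round $t$.

\begin{algorithm}[h]
\caption{R-ed-SL - Rested Stay and Lock}
\begin{algorithmic}[1]
\State Input: $K$, $m$, $T$ and a plan $P$
\State $\A\gets[K]$; every user $u$ is unlocked and has current arm $\alpha_u\gets h(u)$
\For{$t=1,2,\dots$}
  \For{every user $u$ present in round $t$, with $j=t-a_u$}
    \If{$u$ is unlocked}
      \State if $\alpha_u\notin\A$, replace $\alpha_u$ by any arm of $\A$
      \State if $W(t-1)\le j$, lock $u$
    \EndIf
    \State play $P(u,j)$ if step $j$ is a probe, and $\alpha_u$ otherwise
  \EndFor
  \State $\A\gets\{i\in\A:\ \hat s_i(t)+w_i(t)\ge\max_{i'\in\A}(\hat s_{i'}(t)-w_{i'}(t))\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The set $\A$ is never empty. As long as $i\in\A$, every planned pull of $i$ is carried out, so the rewards that enter $\hat s_i(t)$ have been observed.

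\paragraph{Overview of regret analysis}
Each $\hat s_i(t)$ is a fixed linear function of the array of rewards, whether or not the algorithm gets to compute it. Concentration is therefore straightforward.

\begin{definition}
The good event $G$ is that $|\hat s_i(t)-s_i|\le w_i(t)$ for all $i$ and $t$.
\end{definition}

\begin{lemma}\label{lem:G}
$\Pr[G]\ge1-1/(mT)$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. Under $G$, and apart from its probes, each user does nearly as well as if it committed at the best possible time.

\begin{theorem}\label{thm:plan}
Let $\rho_u=\min_{t\ge0}\{N_u(t)+W(t)\}$. For every plan $P$, R-ed-SL has regret
\[
\Re\le1+|P|+2\sum_u\rho_u .
\]
\end{theorem}
\begin{proof}
The complement of $G$ contributes at most $1$, so assume $G$. An optimal arm $i^*$ is then never eliminated. Any arm $i$ that survives round $t$ has $\Delta_i\le2w_i(t)+2w_{i^*}(t)$ and $\Delta_i\le T$, and hence $\Delta_i\le W(t)$.

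Since $W\le T$, user $u$ is locked in some round $t_0+1$. Let $x=N_u(t_0)\le T-1$. The locked arm has gap at most $W(t_0)$, and $u$ plays it in all steps except possibly the first $x$ and the probes. By Lemma~\ref{lem:user}, $R_u$ is at most $x+W(t_0)$ plus the number of probes of $u$.

It remains to show that $x+W(t_0)\le2(N_u(t)+W(t))$ for every $t$. This is clear for $t=t_0$. For $t>t_0$ we have $N_u(t)\ge x+1\ge W(t_0)$. For $t<t_0$ we have $W(t)\ge W(t_0)$ and $W(t)\ge x$. The last inequality holds because either $x=0$, or $u$ was not locked at its step $x$, which means $W(t_0-1)>x$.
\end{proof}

\section{Arrival Dependent Upper Bound}\label{sec:upper}
We now choose the plan. Define the \emph{levels} $n_\ell=4^\ell T^{2/3}$ for $\ell=0,\dots,\bar\ell$, where $\bar\ell=\lceil\log_4(mT)\rceil$. Then $\theta_{n_\ell}=8^{-\ell}T$. Level $\ell$, with $n=n_\ell$, is \emph{free} if
\[
\Lambda_n(f_K(n))\le Kn+\Lambda_n(g_K(n)),
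\]
and it is \emph{paid} otherwise. Its \emph{deadline} is $\tau_\ell=f_K(n)$ if it is free, and $\tau_\ell=g_K(n)$ if it is paid.

Every level satisfies $\Lambda_{n_\ell}(\tau_\ell)\le F_K(a)$. A paid level also satisfies $Kn_\ell\le F_K(a)$ and $\tau_\ell<\infty$. Since $n_{\bar\ell}>mT$, we have $\tau_{\bar\ell}=\infty$. We first show that it suffices to meet the deadlines.

\begin{lemma}\label{lem:sum}
Let $A\ge1$. If $W(\tau_\ell)\le A\theta_{n_\ell}$ whenever $\tau_\ell<\infty$, then $\sum_u\rho_u\le8A(\bar\ell+1)F_K(a)$.
\end{lemma}
\begin{proof}
Fix $u$ and let $\ell$ be the first level with $N_u(\tau_\ell)\ge\theta_{n_\ell}$. It exists because $\tau_{\bar\ell}=\infty$. If $\ell=0$, then $\rho_u\le W(0)=T=\theta_{n_0}$. Otherwise $N_u(\tau_{\ell-1})<\theta_{n_{\ell-1}}\le T$, so $\tau_{\ell-1}$ is finite and
\[
\rho_u\le N_u(\tau_{\ell-1})+A\theta_{n_{\ell-1}}=N_u(\tau_{\ell-1})+8A\theta_{n_\ell}.
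\]
In both cases $\rho_u\le8A\sum_{\ell'}\min\{N_u(\tau_{\ell'}),\theta_{n_{\ell'}}\}$. Summing over $u$ gives at most $8A\sum_{\ell'}\Lambda_{n_{\ell'}}(\tau_{\ell'})$.
\end{proof}

All levels compete for the time of the same users. To protect the free levels, we call a plan \emph{sparse} if it has probes only at steps divisible by $3$.

\begin{lemma}\label{lem:free}
If $P$ is sparse and $t=f_K(n)<\infty$, then $V_i(t)\ge(2n/3)^3$ for every arm $i$.
\end{lemma}
\begin{proof}
Suppose $X_{jK}(t)>0$. User $u=i+(j-1)K$ has home arm $i$ and age $N_u(t)\ge N_{jK}(t)\ge2$. Hence $q_{u,i}(t)\ge N_u(t)-\lfloor N_u(t)/3\rfloor\ge\max\{2,\frac23X_{jK}(t)\}$. Now sum the cubes over $j$.
\end{proof}

\begin{lemma}\label{lem:paid}
There is a sparse plan with $|P|\le F_K(a)$ such that $V_i(\tau_\ell)\ge(n_\ell/20)^3$ for every arm $i$ and every paid level with $n_\ell\ge20$.
\end{lemma}
\begin{proof}
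Call $(u,j)$ a \emph{slot} if $j$ is divisible by $3$. Process the paid levels with $n_\ell\ge20$ in increasing order, and within a level process the arms one by one. For level $\ell$ and arm $i$, with $n=n_\ell$, pick one user $u$ who has $\lfloor n/10\rfloor$ unassigned slots among its first $N_u(\tau_\ell)$ steps, and assign these slots to $i$. At the end, assign all remaining steps to the home arms.

We check that such a user always exists. Let $U=\{u:X_u(\tau_\ell)\ge n\}$ and $S=\sum_{u\in U}N_u(\tau_\ell)$. Then $S\ge|U|n$, and $S\ge Kn$ by the definition of $g_K$. The users in $U$ have age at least $20$, so by time $\tau_\ell$ they have at least $S/4$ slots. The number of slots assigned so far is at most
\[
\frac K{10}\sum_{\ell'\le\ell}n_{\ell'}\le\frac{2Kn}{15}\le\frac{2S}{15}.
\]
So at least $7S/60>|U|n/10$ of their slots remain, and some user in $U$ has enough.

The bound on $V_i$ follows from $\lfloor n/10\rfloor\ge\max\{2,n/20\}$. Applying the displayed count to the largest paid level gives $|P|\le F_K(a)$.
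\end{proof}

\begin{theorem}\label{thm:upper}
For every arrival vector $a$, R-ed-SL with the plan of Lemma~\ref{lem:paid} has regret
\[
O\big(F_K(a)\log^{3/2}(KmT)\big).
\]
\end{theorem}
\begin{proof}
Let $A=12\cdot20^{3/2}\sqrt\lambda$. If $n_\ell\ge20$ and $\tau_\ell<\infty$, Lemmas~\ref{lem:free} and~\ref{lem:paid} give $W(\tau_\ell)\le A\theta_{n_\ell}$. If $n_\ell<20$, the same holds because $W\le T$. By Theorem~\ref{thm:plan} and Lemma~\ref{lem:sum},
\[
\Re\le1+F_K(a)+16A(\bar\ell+1)F_K(a).
\]
Finally $F_K(a)\ge1$, as one sees by taking $n=T^{2/3}$.
\end{proof}

\section{Lower Bound for Linear Drift with Many Users}\label{sec:lower}
We show that no algorithm explores substantially better than the two methods in the definition of $F_k$. In the base profile $\I_0$, every arm has mean $\mu_i(j)=(j-1)/(2T)$ and standard Gaussian noise. Define
\[
J_i(t)=\sum_u\big(N_{u,i}(t)-1\big)_+^3 .
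\]
If $J_i$ is small, the algorithm cannot tell whether arm $i$ is slightly better or slightly worse than the rest. In the first case the users who avoided $i$ have regret, and in the second case the users who played it do.

\begin{lemma}\label{lem:test}
Let $1\le t\le\infty$, $n\ge T^{2/3}$ and $\beta\ge1$. Fix an algorithm, and suppose that under $\I_0$ the expected fraction of arms with $J_i(t-1)\le\beta n^3$ is at least $p$. Then the worst-case regret of the algorithm is at least $p^2\Lambda_n(t)/(600\sqrt\beta)$.
\end{lemma}
\begin{proof}
If $t=\infty$, replace it by $a_m+T+1$. Choose an arm $i$ for which the event $E=\{J_i(t-1)\le\beta n^3\}$ has probability at least $p$ under $\I_0$. Let $\delta=T/(2\sqrt{\beta n^3})\le1/2$. The profiles $\I_+$ and $\I_-$ change the mean of arm $i$ to $(1\pm\delta)(j-1)/(2T)$. In both, all slopes are at least $1/(4T)$, and every suboptimal arm has gap
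\[
\Delta=\frac{\delta(T-1)}4\ge\frac{\theta_n}{16\sqrt\beta}.
\]

Consider the transcript consisting of the actions of rounds $1,\dots,t$ and the rewards of rounds $1,\dots,t-1$. Let $\varphi_0,\varphi_+,\varphi_-$ be its densities under the three profiles. The standard normal density $\phi$ satisfies $\sqrt{\phi(x-y)\phi(x+y)}=\phi(x)e^{-y^2/2}$, and the factors contributed by the algorithm are the same in all profiles. Hence $\sqrt{\varphi_+\varphi_-}=\varphi_0e^{-H/2}$, where
\[
H=\sum_u\sum_{j\le N_{u,i}(t-1)}\frac{\delta^2(j-1)^2}{4T^2}\le\frac{\delta^2J_i(t-1)}{4T^2}.
\]
On $E$ we have $H\le1/16$. By Cauchy--Schwarz (this is Le Cam's inequality, see \cite{Tsy}),
\[
\int\min\{\varphi_+,\varphi_-\}\ge\frac12\Big(\int\sqrt{\varphi_+\varphi_-}\Big)^2\ge\frac{p^2e^{-1/16}}2\ge0.46\,p^2 .
\]

By Lemma~\ref{lem:user}(b), $\sum_uR_u$ is at least $Z_+$ under $\I_+$ and at least $Z_-$ under $\I_-$, where
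\[
Z_+=\frac18\sum_u\min\{N_u(t)-N_{u,i}(t),\Delta\},\qquad Z_-=\frac18\sum_u\min\{N_{u,i}(t),\Delta\}.
\]
These are non-negative functions of the transcript, and on every transcript
\[
Z_++Z_-\ge\frac18\sum_u\min\{N_u(t),\Delta\}\ge\frac{\Lambda_n(t)}{128\sqrt\beta}.
\]
So the regrets under $\I_+$ and $\I_-$ sum to at least $0.46\,p^2\Lambda_n(t)/(128\sqrt\beta)$.
\end{proof}

There are two reasons why $J_i$ must be small for many arms. Before both $f_k$ and $g_k$, the users have not been present for long enough. Between $g_k$ and $f_k$ the old users could cover the arms, but only by splitting their pulls, which is costly even in $\I_0$.

\begin{lemma}\label{lem:two}
Let $k\in[K]$, $\varepsilon=(K-k+1)/K$ and $n\ge T^{2/3}$. Then:
\begin{enumerate}
\item[(a)] $\Re^*(a)\ge c\,\Lambda_n(\min\{f_k(n),g_k(n)\})$.
\item[(b)] $\Re^*(a)\ge c\,\varepsilon^{5/2}\min\{Kn,\ \Lambda_n(f_k(n))\}$.
\end{enumerate}
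\end{lemma}
\begin{proof}
Fix an algorithm with worst-case regret $R$. For the time $t$ under consideration write $y_{u,i}=(N_{u,i}(t-1)-1)_+$. Note that $\sum_iy_{u,i}\le X_u(t-1)$.

(a) Let $t=\min\{f_k(n),g_k(n)\}$. Call $u$ \emph{old} if $X_u(t-1)\ge n$, and \emph{young} otherwise. By \eqref{eq:g} and \eqref{eq:f},
\[
\sum_i\sum_{u\text{ old}}y_{u,i}\le2Kn,\qquad \sum_i\sum_{u\text{ young}}y_{u,i}^3\le(k-1)n^3+kn^3\le2Kn^3 .
\]
So at most $K/4$ arms have $\sum_{u\text{ old}}y_{u,i}>8n$, and at most $K/4$ have $\sum_{u\text{ young}}y_{u,i}^3>8n^3$. Every other arm has $J_i(t-1)\le(8n)^3+8n^3$. Apply Lemma~\ref{lem:test} with $p=1/2$ and $\beta=520$.

(b) Let $t=f_k(n)$. We may assume $R\le\varepsilon Kn/16$, since otherwise the claim holds. The \emph{favorite} of a user is the arm it pulls most often overall, with ties broken by index. Let $S=\sum_{u<k}(T-\max_iN_{u,i})$. By Lemma~\ref{lem:user}(a), $\E S\le8R$ under $\I_0$. So $S\le\varepsilon Kn$ with probability at least $1/2$. Assume this event.

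At least $\varepsilon K$ arms are not the favorite of any user $u<k$. These users pull these arms at most $S$ times in total, so at most $\varepsilon K/4$ of these arms get more than $4n$ such pulls. By \eqref{eq:f}, at most $\varepsilon K/4$ arms have $\sum_{u\ge k}y_{u,i}^3>4n^3/\varepsilon$. Hence at least $\varepsilon K/2$ arms have $J_i(t-1)\le(4n)^3+4n^3/\varepsilon$. Apply Lemma~\ref{lem:test} with $p=\varepsilon/4$ and $\beta=68/\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every arrival vector $a$ and every $k\in[K]$,
\[
\Re^*(a)\ge c\Big(\frac{K-k+1}K\Big)^{5/2}F_k(a).
\]
In particular $\Re^*(a)\ge cF_{\lfloor K/2\rfloor+1}(a)$, and $\Re^*(a)=\tilde\Theta_K(F_K(a))$.
\end{theorem}
\begin{proof}
Write $f=f_k(n)$ and $g=g_k(n)$. Since $\Lambda_n$ is non-decreasing,
\[
\min\{\Lambda_n(f),\,kn+\Lambda_n(g)\}\le\min\{\Lambda_n(f),Kn\}+\Lambda_n(\min\{f,g\}).
\]
Lemma~\ref{lem:two} bounds both terms. For the last claim take $k=K$ and use Theorem~\ref{thm:upper}.
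\end{proof}

\begin{corollary}\label{cor:together}
Suppose $m\ge K$ and $a_1=\dots=a_K$. Then $\Re^*(a)=\tilde\Theta(F_K(a))$ uniformly in $K$. This rate is attained by R-ed-SL without probes, which needs no advance knowledge of $a$.
\end{corollary}
\begin{proof}
If $t=g_K(n)<\infty$, then $X_K(t)=X_1(t)\ge n$. So $f_K(n)\le g_K(n)$ for all $n$. Thus all levels are free, and the plan of Lemma~\ref{lem:paid} has no probes. Lemma~\ref{lem:two}(a) with $k=K$ gives $\Re^*(a)\ge cF_K(a)$.
\end{proof}

\section{Tight Rates for Natural Arrival Patterns}\label{sec:rates}
We now evaluate the general bounds. Let
\[
\Rseq=KT^{4/5}+\sqrt{KmT},\qquad \Rsim=K^{1/5}(mT)^{4/5}.
\]
The following theorem is proved in Appendix~\ref{app:rates}. Its constants do not depend on $K$.

\begin{theorem}\label{thm:rates}
\leavevmode
\begin{enumerate}
\item[(i)] If $m\le K$, then $\Re^*(a)=\tilde\Theta\big(\min\{mT,\ m^{2/5}K^{3/5}T^{4/5}\}\big)$ for every $a$.
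\end{enumerate}
In the remaining parts let $K\le m\le KT^2$.
\begin{enumerate}
\item[(ii)] For every $a$ we have $c\,\Rseq\le\Re^*(a)\le\tilde O(\Rsim)$.
\item[(iii)] If $a_u=\lfloor(u-1)d\rfloor$ for a real $d\ge0$, then, with $1/0=\infty$,
\[
\Re^*(a)=\tilde\Theta\Big(\Rseq+\min\big\{\Rsim,\ K^{1/3}(T^2/d)^{2/3}\big\}\Big).
\]
\item[(iv)] For every deadline $D\in[T]$,
\[
\min_{a:\ a_m\le D}\Re^*(a)=\tilde\Theta\Big(KT^{4/5}+\min\big\{\Rsim,\ (T/D)^{3/2}\sqrt{KmT}\big\}\Big).
\]
This rate is attained either by admitting all users at once, or by equally spaced waves, each of which doubles the population.
\end{enumerate}
\end{theorem}

The table in the introduction lists the cases $d=0$, $d=T/m$, $D=T$ and $d=T$. For irregular arrivals the regret can be very sensitive to a single user.

\begin{remark}[A pilot needs as many users as there are arms]\label{rem:pilot}
Fix $K$ and let $m=K+\lceil T^{3/10}\rceil$. A pilot group arrives at time $0$, and all other users arrive at time $T$.

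Suppose the pilot has $K$ users. For $n\le T-1$ we have $f_K(n)\le\lceil n\rceil+1\le T$, so $\Lambda_n(f_K(n))\le K\min\{n+2,\theta_n\}$. For larger $n$ we have $\Lambda_n\le m\theta_n$. Hence $\Re^*(a)=\tilde O_K(T^{4/5})$.

Suppose it has $K-1$ users, and take $n=T^{23/25}$, so that $\theta_n=T^{31/50}$. At time $f_K(n)$ every user has age at least $nm^{-1/3}=\Omega_K(T^{41/50})$, so $\Lambda_n(f_K(n))=\Omega_K(m\theta_n)$. Hence $\Re^*(a)=\Omega_K(T^{23/25})$.
\end{remark}

\paragraph{The price of unknown arrival times}
Call an algorithm \emph{oblivious} if it knows $K$, $m$ and $T$, but learns $a_u$ only when user $u$ appears. By Corollary~\ref{cor:together}, this costs at most logarithmic factors when the first $K$ users arrive together. A lone first user, however, should explore more if a crowd is about to follow.

\begin{theorem}\label{thm:unknown}
There is an oblivious algorithm with regret $\tilde O_K(T^{3/25})\,\Re^*(a)$ for every $a$. Conversely, for $m=K+\lceil\sqrt T\rceil$, every oblivious algorithm has worst-case regret $\tilde\Omega_K(T^{3/25})\,\Re^*(a)$ for some $a$.
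\end{theorem}
\begin{proof}
Let $B=T^{23/25}$.

\emph{Upper bound.} Run R-ed-SL with the following sparse plan, which does not depend on $a$. In its steps $j\le B$ that are divisible by $3$, user $1$ cycles through the arms. All other steps are assigned to home arms. Then $|P|\le B=O(T^{3/25})\,\Re^*(a)$, because $\Re^*(a)\ge cT^{4/5}$ by \eqref{eq:L2} in Appendix~\ref{app:rates}.

For the analysis, use the deadlines of Section~\ref{sec:upper}. Lemma~\ref{lem:free} covers the free levels. For a paid level with $n=n_\ell$ we have $n\le N_1(\tau_\ell)\le T$. So $n'=\min\{n,B\}\ge nT^{-2/25}$, and $q_{1,i}(\tau_\ell)\ge\lfloor n'/(3K)\rfloor$ for all $i$. If $n'\ge6K$, this gives $V_i(\tau_\ell)\ge(n'/(6K))^3$ and
\[
W(\tau_\ell)\le12\sqrt\lambda\,T^2(6K/n')^{3/2}\le12\sqrt\lambda\,(6K)^{3/2}\,T^{3/25}\,\theta_n .
\]
If $n'<6K$, the same inequalities hold because $W\le T$. By Theorem~\ref{thm:plan} and Lemma~\ref{lem:sum}, $\Re\le1+B+\tilde O_K(T^{3/25})F_K(a)$. Theorem~\ref{thm:lower} completes the upper bound.

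\emph{Lower bound.} Let $a'=(0,T,2T,\dots)$ and $a''=(0,T,T,\dots,T)$. Theorem~\ref{thm:rates}(iii) gives $\Re^*(a')=\tilde O_K(T^{4/5})$. Next consider $a''$. If $n\le(T-1)/K$, then $g_K(n)\le T$ and $Kn+\Lambda_n(g_K(n))\le2T$. For larger $n$ we have $\Lambda_n\le m\theta_n=O_K(T)$. Hence $\Re^*(a'')=\tilde O_K(T)$.

If the worst-case regret of the algorithm on $a'$ exceeds $B=T^{3/25}T^{4/5}$, we are done. Otherwise apply Lemma~\ref{lem:user}(a) and Markov's inequality under $\I_0$. With probability at least $1/2$, all arms but one have $N_{1,i}\le16B$. The same holds on $a''$, because the first $T$ rounds look identical to the algorithm.

On $a''$ take $n=B$ and $t=T+\lceil\theta_B\rceil$, where $\theta_B=T^{31/50}$. The users $u\ge2$ contribute at most $m\theta_B^3=O_K(B^3)$ to each $J_i(t-1)$. So Lemma~\ref{lem:test} applies with $p=1/4$ and $\beta=O_K(1)$. Since $\Lambda_B(t)=m\theta_B\ge T^{28/25}$, the worst-case regret on $a''$ is $\Omega_K(T^{3/25}\cdot T)$.
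\end{proof}

\section{Discussion}
With linear drift, the value of pooling depends on timing. Users who start together reduce the regret per user only by a factor of order $m^{1/5}$, for fixed $K$. If the same users are admitted in doubling waves within one horizon, the total regret falls to the stationary rate $\sqrt{KmT}$, plus a one-time cost of $KT^{4/5}$. Admitting them at a steady rate over the same period can be polynomially worse.

Three questions remain open. First, for growing $K$ and arbitrary arrivals we locate $\Re^*(a)$ only between $F_{\lfloor K/2\rfloor+1}(a)$ and $F_K(a)$, or within a factor $K^{5/2}$ of $F_K(a)$. Remark~\ref{rem:pilot} shows that the exact number of early users, relative to $K$, can matter. Second, we have not optimized the logarithms, and for $m=1$ the bound of \cite{AM} has a smaller logarithmic factor than ours. Third, if users have different horizons they may have different optimal arms, so that one user's exploitation is another's exploration. It would be interesting to find the analogue of $F_K$ in that case.

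\appendix
\section{Regret and Concentration Lemmas}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:user}]
Linearity gives $\sum_{j\le x}\mu_i(j)=\frac xTs_i-\frac12L_ix(T-x)$. Therefore
\begin{equation}\label{eq:identity}
R_u=\sum_i\frac{N_{u,i}}T\Delta_i+\frac12\sum_iL_iN_{u,i}(T-N_{u,i})\ge0 .
\end{equation}
Since the means lie in $[0,1]$, the pulls of arm $i$ contribute at least $s_i-(T-N_{u,i})$, and the other pulls contribute at least $0$. This proves the upper bound.

Part (a) follows from the second sum in \eqref{eq:identity} and $\sum_iN_{u,i}=T$. For (b), if $z\ge T/2$ then the first sum is at least $\Delta/2$. If $z<T/2$, then $\max_iN_{u,i}\le\max\{z,T-z\}=T-z$, and (a) gives $R_u\ge z/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
From $\sum_{j\le q}(j-\frac{q+1}2)^2=(q^3-q)/12$ we get $\sum_j\gamma_j=1$ and $\sum_jj\gamma_j=(T+1)/2$. So $\hat s_{u,i}^{\,q}$ has mean $s_i$. For $2\le q\le T$ we have $q^3-q\ge\frac34q^3$, and hence
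\[
\sum_j\gamma_j^2=\frac1q+\frac{3(T-q)^2}{q^3-q}\le\frac{q^2+4(T-q)^2}{q^3}\le\frac{4T^2}{q^3}.
\]
Thus $\hat s_{u,i}^{\,q}$ is sub-Gaussian with variance proxy $4T^4/q^3$. By independence across users, $\hat s_i(t)$ has mean $s_i$ and variance proxy $4T^4/V_i(t)$ whenever $V_i(t)>0$. It follows that
\[
\Pr\big[|\hat s_i(t)-s_i|>w_i(t)\big]\le2e^{-9\lambda/8}\le\frac1{Km^2T^2}.
\]
The estimates change only in rounds in which a user is present, and there are at most $mT$ such rounds. A union bound over these rounds and the $K$ arms completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}
We first put the general bounds into more convenient forms.

\begin{lemma}
Let $\kappa=\min\{m,K\}$. For every $a$ and every $t$ with $a_1<t\le\infty$,
\begin{align}
\Re^*(a)&\ge c\sum_u\min\Big\{N_u(t),\ T^2\sqrt{K\big/\textstyle\sum_vN_v(t)^3}\Big\},\label{eq:L1}\\
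\Re^*(a)&\ge c\min\{\kappa T,\ \kappa^{2/5}K^{3/5}T^{4/5}\}.\label{eq:L2}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:L1}, let $n^3=\max\{T^2,\frac1K\sum_vN_v(t)^3\}$. Then $\sum_iJ_i(t-1)\le Kn^3$, so Lemma~\ref{lem:test} applies with $p=1/2$ and $\beta=2$. Since $N_u(t)\le T$, the sum in \eqref{eq:L1} equals $\Lambda_n(t)$.

For \eqref{eq:L2}, use Lemma~\ref{lem:two}(b) with $k=\lfloor K/2\rfloor+1$, so that $\varepsilon\ge1/2$. If $m<k$, then $f_k(n)=\infty$ and $\Lambda_n(f_k(n))=m\theta_n$. The choice $n=\max\{T^{2/3},(m/K)^{2/5}T^{4/5}\}$ gives the claim.

If $m\ge k$, take $n=T^{4/5}=\theta_n$. It suffices to show that $\Lambda_n(t)\ge kn$ for $t=f_k(n)$. This is clear if $t=\infty$. Otherwise $\sum_jX_{jk}(t)^3\ge n^3$, which implies $\sum_j\min\{X_{jk}(t),n\}\ge n$. Each of the $k$ users $(j-1)k+1,\dots,jk$ is at least as old as user $jk$, so $\Lambda_n(t)\ge kn$.
\end{proof}

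For the upper bounds we use $N_u(t)\le X_u(t-1)+2$. Together with $x\le n(\lfloor x/n\rfloor+1)$, this shows:
\begin{equation}\label{eq:few}
\text{if $t\le g_K(n)$, then the ages $N_u(t)$ of any set of at most $K$ users sum to at most $4Kn$.}
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $K\le m\le KT^2$ and $Q=36KT^4$. Then
\[
F_K(a)\le5KT^{4/5}+\sup\sum_{u\ge K}\min\{N_u(t),\theta\},
\]
where the supremum is over all $t$ and $\theta>0$ with $\theta^2\sum_{u\ge K}N_u(t)^3\le Q$.
\end{lemma}
\begin{proof}
Fix $n\ge T^{2/3}$. Let $t=\min\{f_K(n),g_K(n)\}$ if $n\le T^{4/5}$, and $t=f_K(n)$ otherwise. In both cases the minimum in the definition of $F_K$ is at most $KT^{4/5}+\Lambda_n(t)$. The users $u<K$ contribute at most $4KT^{4/5}$ to $\Lambda_n(t)$. This follows from \eqref{eq:few} in the first case, and from $\theta_n\le T^{4/5}$ in the second. For the other users, \eqref{eq:f} and $(x+2)^3\le4x^3+32$ give
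\[
\sum_{u\ge K}N_u(t)^3\le4Kn^3+32m\le36Kn^3=Q/\theta_n^2 .\qedhere
\]
\end{proof}

Fix a pair $(t,\theta)$ as in Lemma~\ref{lem:reduce} and write $x_u=N_u(t)$. Since $\min\{x,\theta\}\le(\theta^2x^3)^{1/5}$, H\"older's inequality gives, for every set $U$ of users $u\ge K$,
\begin{equation}\label{eq:holder}
\sum_{u\in U}\min\{x_u,\theta\}\le|U|^{4/5}Q^{1/5}.
\end{equation}
Below, every upper bound on $F_K(a)$ becomes a regret bound through Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:rates}(i)]
The lower bound is \eqref{eq:L2}. By \eqref{eq:few}, $F_K(a)\le\sup_n\min\{m\theta_n,5Kn\}$. Each such minimum is at most $mT$, and also at most $(m\theta_n)^{2/5}(5Kn)^{3/5}\le5m^{2/5}K^{3/5}T^{4/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(ii)]
Inequality \eqref{eq:L2} gives the term $KT^{4/5}$, and \eqref{eq:L1} with $t=\infty$ gives the term $\sqrt{KmT}$. Lemma~\ref{lem:reduce} and \eqref{eq:holder} give $F_K(a)\le5KT^{4/5}+m^{4/5}Q^{1/5}=O(\Rsim)$.
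\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(iii)]
\emph{Upper bound.} By (ii) we may assume $d>0$, and it suffices to bound the sum in Lemma~\ref{lem:reduce} by $O(\Rseq+Q^{1/3}d^{-2/3})$. If $M$ users in this sum have $x_u=T$, then $\theta^2MT^3\le Q$. So they contribute at most $\theta M\le6\sqrt{KmT}$.

List the users in the sum with $0<x_u<T$ in decreasing order of index. The first has age at least $1$, so the $j$-th has age at least $(j-1)d$. Let $j_0=\lceil Q^{1/6}d^{-5/6}\rceil$. By \eqref{eq:holder}, the first $j_0$ users contribute at most
\[
j_0^{4/5}Q^{1/5}\le Q^{1/5}+Q^{1/3}d^{-2/3},
\]
and $Q^{1/5}=O(KT^{4/5})$. For the remaining users write $\theta=(\theta^2x_u^3)^{1/2}x_u^{-3/2}$. By Cauchy--Schwarz they contribute at most
\[
Q^{1/2}\Big(\sum_{j\ge j_0}(jd)^{-3}\Big)^{1/2}\le\frac{2Q^{1/2}}{d^{3/2}j_0}\le2Q^{1/3}d^{-2/3}.
\]

\emph{Lower bound.} The term $\Rseq$ comes from (ii). Let
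\[
y=\max\big\{(KT^4/m)^{1/5},\ (KT^4d)^{1/6}\big\}\ge1,\qquad M=\min\{m,\ y/d\}.
\]
Then $My^5=KT^4$, and therefore
\[
My=KT^4/y^4=\min\big\{\Rsim,\ K^{1/3}(T^2/d)^{2/3}\big\}.
\]
If $y>T^{4/5}$, then $My<KT^{4/5}$ and (ii) suffices. Otherwise $M\ge K$. Take $t=\lceil2y\rceil\le3y$. At least $M$ users have $a_u\le y$, and so have age at least $y$ at time $t$. At most $\min\{m,3y/d+1\}\le4M$ users have positive age, and all ages are at most $3y$. Hence
\[
\sum_vN_v(t)^3\le108My^3=108KT^4/y^2,
\]
and \eqref{eq:L1} gives $\Re^*(a)\ge cMy$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(iv)]
Let $y_0=(KT^4/m)^{1/5}\in[1,T^{4/5}]$. Note that $\Rsim=\sqrt{Km}\,T^2y_0^{-3/2}$ and $(T/D)^{3/2}\sqrt{KmT}=\sqrt{Km}\,T^2D^{-3/2}$.

\emph{Lower bound.} Let $y=\max\{D,\lceil y_0\rceil\}\le T$. At time $t=2y$ all ages lie in $[y,2y]$. Since $y\ge y_0$, we have $T^2\sqrt{K/(my^3)}\le y$. So \eqref{eq:L1} gives $\Re^*(a)\ge c\sqrt{Km}\,T^2y^{-3/2}$. As $y\le\max\{D,2y_0\}$, this yields the claimed minimum. The term $KT^{4/5}$ comes from (ii).

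\emph{Upper bound.} Admitting all users at once gives $\tilde O(\Rsim)$, by (ii). Let $\nu=\lceil\log_2(m/K)\rceil$. If $\nu=0$, then $\Rsim=KT^{4/5}$. If $D<2\nu$, then $\Rsim\le\sqrt{Km}\,T^2=\tilde O(\sqrt{Km}\,T^2D^{-3/2})$. In both cases we are done.

Otherwise let $z=\lfloor D/\nu\rfloor\ge\max\{2,D/(2\nu)\}$. Users $1,\dots,K$ arrive at time $0$. For $j\in[\nu]$, the users with $2^{j-1}K<u\le\min\{m,2^jK\}$ form wave $j$ and arrive at time $jz\le D$. Run R-ed-SL without probes.

For $u\le K$, the choice $t=\lceil T^{4/5}\rceil$ gives $\rho_u=\tilde O(T^{4/5})$. When wave $j$ arrives, every arm is the home arm of $2^{j-1}$ users of age at least $z$. So each user of that wave has
\[
\rho_u\le W(a_u)\le12\sqrt\lambda\,T^2\,2^{-(j-1)/2}z^{-3/2}.
\]
Wave $j$ has at most $2^{j-1}K$ users, and $\sum_{j\le\nu}2^{(j-1)/2}K=O(\sqrt{Km})$. By Theorem~\ref{thm:plan}, the regret is $\tilde O(KT^{4/5}+\sqrt{Km}\,T^2D^{-3/2})$.
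\end{proof}

\end{document}
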